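# Determining the Optimal Competitive Ratio of Online Optimization with Memory and Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed online optimization models a learner that follows changing objectives and pays for its own movement. Often the movement cost has memory, as when it penalizes acceleration or jerk, and the learner can see several objectives ahead. However, the best competitive ratio in this setting has remained unknown. In this paper, we determine it for strongly convex hitting costs, every linear memory and every prediction window. Specifically, the optimal dimension-free ratio equals the value of an explicit semidefinite program, and it is approached by playing a moving average of successive plans. For time-invariant memory, we then find the exact exponential rate at which the ratio tends to one as the window grows. The rate is set by where the real part of a transfer function loses positivity. For acceleration and all higher-order costs, it is strictly slower than the rate of linear-quadratic tracking. Finally, for movement costs of order $n$, we show that a bounded ratio requires, and is achieved by, a window of order $m^{-1/(2n)}$, where $m$ is the strong convexity parameter.

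## 1 Introduction

Smoothed online convex optimization originated in the management of data centers [M. Lin et al., 2013] and has since been applied to online regression and control [Goel and Wierman, 2019]. In each round the learner sees a convex hitting cost, picks a point, and pays the hitting cost plus a movement cost. Its total is compared with that of the best trajectory in hindsight. For $m$-strongly convex hitting costs and movement cost $\frac12|x_t-x_{t-1}|^2$, Goel et al. [2019] proved that the optimal competitive ratio is exactly $\frac12(1+\sqrt{1+4/m})$. Recent work weakens strong convexity to quadratic growth [Zhang et al., 2026; He et al., 2026].

One extension gives the learner the next $k$ costs. Averaging several fixed-horizon plans yields ratios of the form $1+O(1/k)$ [M. Lin et al., 2012; Y. Lin et al., 2020]. When the costs are also smooth, dynamic regret decays exponentially in $k$ [Li et al., 2021]. Under smoothness, predictive control of linear systems is $(1+O(\rho^k))$-competitive for some $\rho<1$ once $k$ is large enough [Y. Lin et al., 2021]. Sharper answers come from Riccati equations when the costs are quadratics with known Hessians [Yu et al., 2020; Goel and Hassibi, 2023].

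A second extension lets the cost depend on several past decisions [Anava et al., 2015]. Shi et al. [2020] introduced the movement cost $\frac12|x_t-\sum_{i=1}^pC_ix_{t-i}|^2$, to which Pan et al. [2022] added delay and nonlinearity. Without predictions, Shi et al. obtain the ratio

$$
\frac12\left(1+\frac{\alpha^2-1}{m}+\sqrt{\Big(1+\frac{\alpha^2-1}{m}\Big)^2+\frac4m}\right),\qquad \alpha=\sum_i\|C_i\|.
$$

They single out the $n$th difference of the trajectory, which is velocity, acceleration or jerk for $n=1,2,3$. There $\alpha=2^n-1$, and the bound has order $1/m$ for all $n\ge2$. Together these works leave a basic question open: for a given memory and a given window, what is the best competitive ratio?

In this paper, we answer this question. First, we show that the optimal dimension-free ratio is the value of a semidefinite program (Theorem 1). The upper bound needs neither smoothness nor a minimum window. The lower bound holds against randomized learners and uses an adversary that surprises the learner in every round. Then, we compute the exact exponent with which the ratio approaches one (Theorem 2) and show that it differs from the linear-quadratic exponent (Proposition 2). Finally, for $n$th differences we give two-sided bounds that are uniform in $m$ and $k$ (Theorem 3). For acceleration, they replace the bound of order $1/m$ by the tight order $\max\{1,\,m^{-3/4}(k+1)^{-3}\}$.

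## 2 Background

### 2.1 Online optimization with memory and predictions

Decisions lie in $\mathcal X=\mathbb R^{q\times d}$ with the Frobenius norm $|\cdot|$. A *memory* is a linear map on trajectories $x\in\mathcal X^T$ of the form

$$
(Dx)_t=x_t+\sum_{s<t}D_{ts}x_s,\qquad D_{ts}\in\mathbb R^{q\times q}.
$$

The total cost is

$$
J(x)=\sum_{t=1}^Tf_t(x_t)+\frac12\sum_{t=1}^T|(Dx)_t|^2 .
$$

For $q=1$, scalar coefficients act on decisions in $\mathbb R^d$, as they do for $n$th differences. The case $d=1$ contains the model of Shi et al. [2020] with exactly observed costs. In general there are $d$ copies of a $q$-dimensional system, coupled through the hitting costs. A nonzero initial state can be removed by a translation.

Fix $m>0$. Each $f_t:\mathcal X\to[0,\infty]$ is closed and proper, and $h_t=f_t-\frac m2|\cdot|^2$ is convex. Constraints are thus allowed, although our lower bounds hold for finite costs with Lipschitz gradients.

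The learner knows $D$, $m$ and $T$. With window $k\ge0$, it chooses $x_t$ after seeing $f_1,\dots,f_{\min(t+k,T)}$. It is *$c$-competitive* if $\mathbb E J(x)\le c\min_yJ(y)$ for every fixed sequence of costs. The optimal dimension-free ratio $\mathrm{CR}_{T,k}$ is the infimum of those $c$ for which a $c$-competitive learner exists for every $d$.

### 2.2 Time-invariant memory and its transfer function

A memory is *time-invariant* if $(Dx)_t=\sum_{j=0}^pD_jx_{t-j}$, where $p\ge1$, $D_0=I$, $D_p\neq0$, and $x_t=0$ before the first round. We then write $\mathrm{CR}_k=\sup_T\mathrm{CR}_{T,k}$. The main example is $D=\Delta^n$ with $q=1$, where $\Delta x_t=x_t-x_{t-1}$.

Define the transfer function

$$
A(\lambda)=mI+\Big(\sum_jD_j^\top e^{j\lambda}\Big)\Big(\sum_jD_je^{-j\lambda}\Big)=\sum_{|j|\le p}A_je^{-j\lambda}.
$$

For the tracking costs $f_t=\frac m2|x-v_t|^2$ on a two-sided infinite horizon, the offline optimum is the sequence $v$ passed through the filter $mA^{-1}$. The influence of a distant target therefore decays at the rate given by the nearest pole,

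$$
\beta_{\rm LQ}=\inf\{\beta>0:\ \det A(\beta+i\omega)=0\text{ for some }\omega\in\mathbb R\}.
$$

For $D=\Delta^n$ this is a low-pass filter with frequency response $m/(m+(2\sin\frac\omega2)^{2n})$.

## 3 Theoretical Analysis

We first characterize the optimal ratio and then derive its dependence on the window.

### 3.1 An optimal learner filters its plans

When $f_t$ is revealed, the decisions before round $t-k$ are already fixed, and the learner has $k$ rounds in which to fade in a change of plan. We describe the fading by ramps. Let $\mathcal R$ be the set of arrays $\theta=(\theta^t_s)_{1\le s,t\le T}$ with entries in $[0,1]$ such that

$$
\theta^t_s=0\ \text{ for } s<t-k,\qquad \theta^t_s=1\ \text{ for } s\ge t,\qquad \theta^1_s\ge\theta^2_s\ge\dots\ge\theta^T_s .
$$

Set $\theta^{T+1}=0$, and let $\Theta^t$ multiply the $s$th entry of a trajectory by $\theta^t_s$. For $1\le t\le T+1$ define

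$$
\|y\|_t^2=\langle y,H_ty\rangle=\sum_{s=1}^T|(Dy)_s|^2+m\sum_{s<t}|y_s|^2 .
$$

Here $H_t$ is a $Tq\times Tq$ matrix, and it is positive definite because $D$ is invertible. The price of a family of ramps is

$$
c(\theta)=\max_{1\le t\le T}\ \max_{y\ne0}\frac{\|\Theta^ty\|_t^2}{\|y\|_t^2}.
$$

It does not depend on $d$, and it is at least one because $\Theta^1=I$.

**The algorithm.** Fix $\theta\in\mathcal R$ and $c>c(\theta)$. Put $z^0=0$ and $F_t(y)=\sum_{s\le t}(c-\theta^{t+1}_s)h_s(y_s)$. When $f_t$ is revealed, compute the *plan* $y^t\in\mathcal X^T$ that solves

$$
0\in cH_{t+1}y-\Theta^{t+1}H_{t+1}(z^{t-1}+\Theta^ty)+\partial F_t(y),\tag{1}
$$

and set $z^t=z^{t-1}+(\Theta^t-\Theta^{t+1})y^t$. In round $s$, play

$$
x_s=\sum_{t=s}^{\min(s+k,T)}(\theta^t_s-\theta^{t+1}_s)\,y^t_s.\tag{2}
$$

The weights in (2) are nonnegative and sum to one. Averaging plans is an idea of M. Lin et al. [2012], developed by Chen et al. [2016]. The new ingredients here are the planning rule (1) and the choice of weights.

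**Lemma 1.** *Inclusion (1) has a unique solution, and the algorithm is $c$-competitive for every $d$.*

The proof is in Appendix A.1. As in work-function arguments [Koutsoupias and Papadimitriou, 1995], it maintains an inequality against all comparators at once. Our main result is that no learner does better than the best choice of ramps.

**Theorem 1.** *For every memory $D$, every $m>0$, and all $T\ge1$ and $k\ge0$,*

$$
\mathrm{CR}_{T,k}=\min_{\theta\in\mathcal R}c(\theta)
=\min\left\{c:\ \theta\in\mathcal R,\ \begin{pmatrix}cH_t&\Theta^t\\ \Theta^t&H_t^{-1}\end{pmatrix}\succeq0\ \text{ for } 1\le t\le T\right\}.
$$

The proof is in Appendix A.2. The adversary follows a random path down a tree and confines the learner to mixtures of the trajectories that are still possible. The expected weights that the learner places on the true path then form a family of ramps, in the limit of large branching. They are monotone in $t$ because subtrees are nested. This is the same condition that makes the weights in (2) nonnegative, which is why the two bounds meet.

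For time-invariant memory, a single ramp suffices. For sequences indexed by $\mathbb Z$, put

$$
E(y)=\sum_{s\in\mathbb Z}|(Dy)_s|^2+m\sum_{s<0}|y_s|^2,
$$

and let $E(\cdot,\cdot)$ be the associated symmetric bilinear form. Let $\mathcal S$ be the space of sequences that vanish far enough to the left and for which $Dy$ has finite support. A *cutoff* is a function $\phi:\mathbb Z\to[0,1]$ with $\phi_s=0$ for $s<-k$ and $\phi_s=1$ for $s\ge0$. Products of sequences are taken entrywise.

**Proposition 1.** *For time-invariant memory,*

$$
\mathrm{CR}_k=\min_{\phi\ \text{nondecreasing cutoff}}\ \ \sup_{0\ne y\in\mathcal S}\frac{E(\phi y)}{E(y)}.
$$

The proof is in Appendix A.3. Except at the end of the horizon, (2) is then a fixed moving average of $k+1$ plans, with weights given by the increments of $\phi$.

As a check, take $D=\Delta$ and $k=0$. The only cutoff is a step, and the supremum is $1/P$, where $P=\inf\{E(y):|y_0|=1\}$. One step of dynamic programming gives $1/P=1+1/(P+m)$. Hence $1/P=\frac12(1+\sqrt{1+4/m})$, the value found by Goel et al. [2019].

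### 3.2 Positivity of the transfer function sets the value of a prediction

The next lemma supplies one tool for upper bounds and one for lower bounds.

**Lemma 2.** *Let the memory be time-invariant.*

*(a) Let $g=G\phi$, where $G>0$ and $\phi$ is a nondecreasing cutoff. If $E(e^gy,e^{-g}y)\ge0$ for all $y\in\mathcal S$, then $\mathrm{CR}_k\le\coth^2G$.*

*(b) Let $y\ne0$ satisfy $\sum_{s<0}|y_s|^2<\infty$ and $(Dy)_s=0$ for $s\ge p$. Then $\mathrm{CR}_k\ge\inf_\phi E(\phi y)/E(y)$, where $\phi$ ranges over all cutoffs. This bound already holds in the space in which $y$ takes its values.*

The proof is in Appendix A.4. Part (a) links competitive analysis to the exponential weights of Combes and Thomas [1973] and Agmon [1982]. Where $g$ has slope $\beta$, the form $E(e^gy,e^{-g}y)$ has as its symbol the Hermitian part

$$
\operatorname{Re}A(\beta+i\omega)=\sum_{|j|\le p}A_j\cosh(j\beta)\,e^{-ij\omega},\tag{3}
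$$

where we used $A_{-j}=A_j^\top$. This leads us to define

$$
\beta_*=\min\{\beta\ge0:\ \operatorname{Re}A(\beta+i\omega)\text{ is not positive definite for some }\omega\}.
$$

We have $\beta_*>0$ because $A(i\omega)\succeq mI$. We also have $\beta_*<\infty$. Indeed, the Fourier coefficients of a function with positive semidefinite values are bounded by the trace of its mean, whereas $A_p\cosh(p\beta)=D_p\cosh(p\beta)$ is unbounded.

**Theorem 2.** *For every time-invariant memory and every $m>0$,*

$$
\lim_{k\to\infty}\frac1k\log(\mathrm{CR}_k-1)=-2\beta_* .
$$

*Moreover, $\mathrm{CR}_k\ge1+ae^{-2\beta_*k}$ for all $k$, with $a=a(D,m)>0$, and this lower bound already holds for $d=2$.*

The proof is in Appendix A.5. A singular matrix cannot have a positive definite Hermitian part, so $\beta_*\le\beta_{\rm LQ}$. The hard instance shows how a gap can arise. It confines the decision to a segment that rotates at constant speed. The constraint absorbs the imaginary part of $A$, so a spiral can be the offline optimum as soon as the real part vanishes.

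## 4 Higher-Order Movement Costs

We now apply these results to $D=\Delta^n$. For $n=1$ we have $\operatorname{Re}A(\beta+i\omega)=m+2-2\cosh\beta\cos\omega$, so the two rates coincide. They separate at every higher order.

### 4.1 Long windows

**Proposition 2.** *Let $D=\Delta^n$ with $n\ge2$. Then $\beta_*<\beta_{\rm LQ}$ for every $m>0$. As $m\to0$,*

$$
\beta_*\sim m^{\frac1{2n}}\Big(\sin\frac{\pi}{4n-2}\Big)^{1-\frac1{2n}},\qquad
\beta_{\rm LQ}\sim m^{\frac1{2n}}\sin\frac\pi{2n}.
$$

*For $n=2$ and every $m>0$, we have $\sinh^2\beta_*=(m+\sqrt{m^2+8m})/8$.*

The proof is in Appendix A.6. For acceleration with $m=1$, the excess ratio decays like $(2-\sqrt3)^k\approx0.268^k$, while the poles would suggest $0.231^k$. As $n$ grows, the quotient of the two asymptotic expressions tends to $1/2$.

### 4.2 Windows of any length

Theorem 2 fixes $m$ and lets $k$ grow. The following bounds are uniform in both.

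**Theorem 3.** *For each $n\ge2$ there are constants $a_n,b_n>0$ with the following property. Let $D=\Delta^n$, $0<m\le1$, $k\ge0$ and $\tau=(k+1)m^{1/(2n)}$. Then*

$$
\coth^2\!\big(b_n\min\{\tau,\tau^{n-1/2}\}\big)\ \le\ \mathrm{CR}_k\ \le\ \coth^2\!\big(a_n\min\{\tau,\tau^{n-1/2}\}\big).
$$

*The lower bound already holds for $d=2$.*

The proof is in Appendix A.7. For $\tau\le1$ the theorem gives

$$
\mathrm{CR}_k=\Theta_n\big(m^{-1+1/(2n)}(k+1)^{1-2n}\big).
$$

For $0<\varepsilon\le1/2$, the least $k+1$ for which $\mathrm{CR}_k\le1+\varepsilon$ is $\Theta_n(m^{-1/(2n)}\log(1/\varepsilon))$. Thus, as $m\to0$, a higher order makes the problem harder without predictions but shortens the window needed for near-optimality.

## 5 Conclusion

With strongly convex hitting costs, the optimal competitive ratio under memory and predictions is the price of the best monotone way to fade in a change of plan. This price is the value of a semidefinite program, and its decay in the window can be read from a transfer function. Extending the characterization to noisy predictions is a natural next step.

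The results have three limitations. The exact value in Theorem 1 is the worst case over $d$, so a fixed small $d$ may admit a better ratio, although Theorems 2 and 3 hold for every $d\ge2$. The smoothness constants of the hard instances are not uniformly bounded, so a known condition number may also help. Finally, (1) involves the whole trajectory, and we have not tried to minimize the computation per round.

## A Technical Proofs

### A.1 Proof of Lemma 1

**Existence of the plan.** By definition, $\|\Theta^{t+1}y\|_{t+1}^2\le c(\theta)\|y\|_{t+1}^2$, and this also holds for $t=T$. Since $\theta^t_t=1$ and $c(\theta)\ge1$,

$$
\|\Theta^ty\|_{t+1}^2=\|\Theta^ty\|_t^2+m|y_t|^2\le c(\theta)\|y\|_{t+1}^2 .
$$

By Cauchy–Schwarz,

$$
\langle y,(cH_{t+1}-\Theta^{t+1}H_{t+1}\Theta^t)y\rangle\ge(c-c(\theta))\|y\|_{t+1}^2 .
$$

So the affine part $M$ of (1) is strongly monotone. The function $F_t$ is closed, proper and convex, because its coefficients are positive. For small $\eta>0$, the map $y\mapsto\operatorname{prox}_{\eta F_t}(y-\eta M(y))$ is therefore a contraction. Its fixed point is the unique solution $y^t$ of (1). In particular, $h_s(y^t_s)$ is finite for $s\le t$.

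**The invariant.** Write $a^t_s=\theta^t_s-\theta^{t+1}_s\ge0$. This weight vanishes unless $t-k\le s\le t$, so $x=z^T$ and $z^{t-1}_t=0$. For $0\le t\le T$ define

$$
\Phi_t(y)=\frac c2\|y\|_{t+1}^2-\frac12\|z^t+\Theta^{t+1}y\|_{t+1}^2+F_t(y)-\sum_{r\le t}\sum_{s\le r}a^r_sh_s(y^r_s).
$$

We show by induction that $\Phi_t\ge0$ everywhere. Initially, $\Phi_0(y)=\frac{c-1}2\|y\|_1^2\ge0$.

Let $t\ge1$. The quadratic part of $\Phi_t$ is convex because $c>c(\theta)$, so $\Phi_t$ is convex. The update of $z$ gives

$$
\hat x:=z^t+\Theta^{t+1}y^t=z^{t-1}+\Theta^ty^t .
$$

Hence (1) says that $0\in\partial\Phi_t(y^t)$, and $y^t$ minimizes $\Phi_t$. Next, $\hat x_t=y^t_t$, and

$$
F_t(y^t)-\sum_{s\le t}a^t_sh_s(y^t_s)=F_{t-1}(y^t)+(c-1)h_t(y^t_t).
$$

It follows that

$$
\Phi_t(y^t)-\Phi_{t-1}(y^t)=(c-1)\Big(\frac m2|y^t_t|^2+h_t(y^t_t)\Big)=(c-1)f_t(y^t_t)\ge0 .
$$

Thus $\min\Phi_t\ge\Phi_{t-1}(y^t)\ge0$.

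**Conclusion.** Jensen's inequality and (2) give $h_s(x_s)\le\sum_{r\ge s}a^r_sh_s(y^r_s)$. We have $\Theta^{T+1}=0$ and $J(y)=\frac12\|y\|_{T+1}^2+\sum_sh_s(y_s)$. Therefore $0\le\Phi_T(y)\le cJ(y)-J(x)$ for every $y$. ∎

### A.2 Proof of Theorem 1

The two minima agree by a Schur complement, and Lemma 1 gives the upper bound. We prove the lower bound.

**Step 1: constrained instances.** A *constrained instance* is a sequence of pairs $(v_s,K_s)$, where $v_s\in\mathcal X$ and $K_s$ is nonempty, compact and convex. A trajectory is feasible if $x_s\in K_s$ for all $s$. Its cost is

$$
J_0(x)=\frac12\sum_s\big(m|x_s-v_s|^2+|(Dx)_s|^2\big).
$$

*Claim.* Suppose a possibly randomized learner is $c$-competitive on finite costs with Lipschitz gradients. Then each member of any finite family of constrained instances can be assigned a feasible trajectory $x$ such that:

- $J_0(x)\le cJ_0(y)$ for every feasible $y$;
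- $x_s$ depends only on the pairs $(v_r,K_r)$ with $r\le s+k$.

To prove this, run the learner on $f_s=\frac m2|x-v_s|^2+\Lambda\operatorname{dist}(x,K_s)^2$. As in Bansal et al. [2015], replace its trajectory by the mean $x^\Lambda$. Convexity gives

$$
J_0(x^\Lambda)+\Lambda\sum_s\operatorname{dist}(x^\Lambda_s,K_s)^2\le cJ_0(y)
$$

for every feasible $y$. The $x^\Lambda$ are bounded because $D$ is invertible. Let $\Lambda\to\infty$ along a sequence on which they converge for every member of the family. The limits are feasible and have both properties.

**Step 2: a dual solution.** Let $c_*=\min_{\mathcal R}c(\theta)$. We have

$$
c(\theta)=\max\Big\{\sum_t\operatorname{tr}(\Theta^tH_t\Theta^tP_t):\ P_t\succeq0,\ \sum_t\operatorname{tr}(H_tP_t)=1\Big\}.
$$

The objective is continuous, convex in $\theta$ and linear in $(P_t)$, and both variables range over compact convex sets. The minimax theorem [Sion, 1958] therefore gives one choice of $(P_t)$ for which the objective is at least $c_*$ on all of $\mathcal R$. Read $P_t^{1/2}$ as a trajectory $u^t$ with entries in $\mathbb R^{q\times Tq}$. Then

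$$
\sum_t\|u^t\|_t^2=1,\qquad Q(\theta):=\sum_t\|\Theta^tu^t\|_t^2\ge c_*\quad\text{for all }\theta\in\mathcal R.\tag{4}
$$

The formula for $Q$ defines a convex function on all real $T\times T$ arrays.

**Step 3: the tree.** Fix an integer $b\ge2$. Give the decision matrix one block of $Tq$ columns for each word of length $1,\dots,T$ over $\{1,\dots,b\}$. Let $[u]_\nu$ be the matrix with $u$ in block $\nu$ and zeros elsewhere. For a word $\sigma$ of length $T$, let $\sigma|t$ be its prefix of length $t$, and set

$$
y^\sigma_s=\sum_{t=1}^T[u^t_s]_{\sigma|t},\qquad
v_s=\sum_{t\le s}[u^t_s]_{\sigma|t},\qquad
K_s=\operatorname{conv}\{y^{\sigma'}_s:\ \sigma'|s=\sigma|s\}.
$$

The pair $(v_s,K_s)$ depends only on $\sigma|s$. The trajectory $y^\sigma$ is feasible, and orthogonality of the blocks gives $J_0(y^\sigma)=\frac12\sum_t\|u^t\|_t^2=\frac12$.

**Step 4: the learner defines ramps.** Suppose the ratio $c$ is achievable for every $d$. Take $\sigma$ uniformly at random, and let $x$ be the trajectory from Step 1. By feasibility,

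$$
x_s=\sum_{\sigma'}\pi_s(\sigma')\,y^{\sigma'}_s
$$

for a probability vector $\pi_s$ supported on the extensions of $\sigma|s$. We may choose $\pi_s$ as a function of $\sigma|\min(s+k,T)$. Put

$$
\vartheta^t_s=\pi_s\{\sigma':\ \sigma'|t=\sigma|t\}.
$$

Block $\sigma|t$ of $x_s$ equals $\vartheta^t_su^t_s$, and the same block of $v_s$ is zero for $s<t$. Keeping only the blocks along $\sigma$ gives $J_0(x)\ge\frac12Q(\vartheta)$. Since $J_0(x)\le c/2$, Jensen's inequality yields $Q(\mathbb E\vartheta)\le c$.

The entries $\vartheta^t_s$ lie in $[0,1]$, are nonincreasing in $t$, and equal one for $t\le s$. For $t>s+k$, the letter $\sigma_t$ is independent of $\pi_s$, so $\mathbb E\vartheta^t_s\le1/b$. Every limit point of $\mathbb E\vartheta$ as $b\to\infty$ therefore lies in $\mathcal R$. The function $Q$ does not depend on $b$, so (4) gives $c\ge c_*$. ∎

### A.3 Proof of Proposition 1

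Given a nondecreasing cutoff $\phi$, the array $\theta^t_s=\phi_{s-t}$ lies in $\mathcal R$. Extend $y\in\mathcal X^T$ by zero to the left and by the recursion $Dy=0$ to the right, and shift round $t$ to index $0$. The resulting $\tilde y\in\mathcal S$ satisfies $E(\tilde y)=\|y\|_t^2$ and $E(\phi\tilde y)\ge\|\Theta^ty\|_t^2$. Theorem 1 then gives the inequality "$\le$".

Conversely, let $\theta$ be optimal for the horizon $3M$, where $M>k$. For $M<t\le2M$, the sequence $j\mapsto\theta^t_{t+j}$ extends to a cutoff. Let $\phi^M$ be the average of these $M$ cutoffs.

Fix $y\in\mathcal S$. For large $M$, every nonzero term of the relevant energies lies inside the horizon. Each of the $M$ cutoffs then satisfies $E(\phi y)\le\mathrm{CR}_kE(y)$, and by convexity so does $\phi^M$. Averaging the inequalities $\theta^t_{t+j}\ge\theta^{t+1}_{(t+1)+(j-1)}$ gives $\phi^M_j\ge\phi^M_{j-1}-1/M$ for $-k\le j\le0$. Any limit point of $\phi^M$ is thus a nondecreasing cutoff with $E(\phi y)\le\mathrm{CR}_kE(y)$ for all $y\in\mathcal S$. ∎

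### A.4 Proof of Lemma 2

(a) Since $e^{\pm g}=\cosh g\pm\sinh g$,

$$
E(e^gy,e^{-g}y)=E((\cosh g)y)-E((\sinh g)y).
$$

Multiplication by $\cosh g$ is a bijection of $\mathcal S$. The hypothesis therefore gives $E((\tanh g)y)\le E(y)$ on $\mathcal S$. Apply Proposition 1 to the nondecreasing cutoff $\tanh g/\tanh G$.

(b) Take $M>k$ and label the rounds $-M<s<p$. Consider two constrained instances. For $s<0$, both have $v_s=0$ and $K_s$ equal to the segment $[0,y_s]$. For $s\ge0$, the first has the pair $(y_s,\{y_s\})$ and the second has $(0,\{0\})$.

Apply Step 1 of Appendix A.2 to a $c$-competitive learner. The second instance has optimal cost zero, so its trajectory is zero. Hence the trajectory of the first instance vanishes for $s<-k$. By feasibility it equals $\phi y$ for some cutoff $\phi$, and its cost is $\frac12E(\phi y)$. The comparator $y$ has cost $\frac12E(1_{s>-M}\,y)$, which tends to $\frac12E(y)$ as $M\to\infty$. ∎

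### A.5 Proof of Theorem 2

Write $N=k+1$.

**Lower bound.** Identify $\mathbb R^{q\times2}$ with $\mathbb C^q$, with inner product $\operatorname{Re}(a^*b)$. Suppose that $\lambda=\beta+i\omega$ with $\beta>0$ and a unit vector $\xi$ satisfy

$$
\operatorname{Re}\big(\xi^*A(\lambda)\xi\big)=0.\tag{5}
$$

By continuity, such a pair exists with $\beta=\beta_*$. Set $y_s=e^{\lambda s}\xi$ for $s<p$, and continue by $(Dy)_s=0$ for $s\ge p$.

For $s<0$, the vector $(D^\top Dy)_s+my_s$ involves only entries with index below $p$. It therefore equals $e^{\lambda s}A(\lambda)\xi$, which is orthogonal to $y_s$ by (5). For any cutoff $\phi$, the real sequence $1-\phi$ is supported on $s<0$, so $E(y,(1-\phi)y)=0$. Consequently,

$$
E(\phi y)=E(y)+E((1-\phi)y)\ge E(y)+m\sum_{s\le-N}e^{2\beta s}.
$$

Lemma 2(b) gives

$$
\mathrm{CR}_k-1\ge\frac{m\,e^{-2\beta N}}{(1-e^{-2\beta})E(y)}.\tag{6}
$$

The energy $E(y)$ is finite and independent of $k$, so this proves the lower bound.

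**Upper bound.** Fix $0<\beta'<\beta<\beta_*$. Choose a smooth $\gamma:\mathbb R\to[0,\beta]$ with compact support in $(-1,0)$ and integral $\beta'$. Set

$$
g_s=N\int_{-\infty}^{s/N}\gamma,\qquad E_g(y)=E(e^gy,e^{-g}y).
$$

We show that $E_g\ge0$ on $\mathcal S$ for large $N$. Lemma 2(a) then gives $\mathrm{CR}_k-1\le\sinh^{-2}(\beta'N)$, and letting $\beta'\uparrow\beta_*$ completes the proof. Implied constants below depend only on $D$, $m$ and $\gamma$.

We use IMS localization [Cycon et al., 1987]. Let $L=\lceil\sqrt N\rceil\ge p$. For $j\ge2$, put $\chi_j(s)=\cos(\frac\pi2(s/L+j))$ when $|s+jL|\le L$, and zero otherwise. Define $\chi_1$ in the same way for $s\le-L$, and put $\chi_1=1$ for $s\ge-L$. Then $\sum_j\chi_j^2=1$. Expanding each row of $D$ and symmetrizing gives

$$
E_g(y)-\sum_jE_g(\chi_jy)=\frac12\sum_{s,r}\sum_j(\chi_j(s)-\chi_j(r))^2\cosh(g_s-g_r)\langle y_s,A_{s-r}y_r\rangle .
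$$

Only pairs with $|s-r|\le p$ and $s,r<0$ contribute. At most two of the $\chi_j$ are nonzero at any point, and each is $\frac\pi{2L}$-Lipschitz. The right side is thus at most $O(L^{-2})\sum_{s<0}|y_s|^2$ in absolute value.

For large $N$, the function $g$ is constant on the support of $\chi_1$. Hence

$$
E_g(\chi_1y)=E(\chi_1y)\ge m\sum_{s<0}|\chi_1(s)y_s|^2 .
$$

For $j\ge2$, the sequence $z=\chi_jy$ is supported on an interval of length $2L$ in $s<0$, and

$$
E_g(z)=\sum_{s,r}\cosh(g_s-g_r)\langle z_s,A_{s-r}z_r\rangle .
$$

On this interval, $g_s-g_r=\gamma_j(s-r)+O(L/N)$ for $|s-r|\le p$, where $\gamma_j=\gamma(-jL/N)\in[0,\beta]$. By compactness there is $\mu>0$ such that $\operatorname{Re}A(\lambda)\succeq\mu I$ whenever $0\le\operatorname{Re}\lambda\le\beta$. Parseval's identity and (3) give

$$
E_g(z)\ge(\mu-O(L/N))\sum_s|z_s|^2 .
$$

Summing over $j$, we obtain $E_g(y)\ge(\min\{m,\mu\}-O(N^{-1/2}))\sum_{s<0}|y_s|^2$, which is nonnegative for large $N$. ∎

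### A.6 Proof of Proposition 2

Here $A=m+w^n$, where $w=2-2\cosh\lambda=-4\sinh^2(\lambda/2)$ and $\lambda=\beta+i\omega$. Since $4-w=4\cosh^2(\lambda/2)$,

$$
|w|+|4-w|=4\cosh\beta.\tag{7}
$$

Among the $n$th roots of $-m$, the left side is smallest at $w=m^{1/n}e^{\pm i\pi/n}$. This root determines $\beta_{\rm LQ}$, and expanding (7) as $m\to0$ gives its asymptotic form.

At this zero, $A'(\lambda)=-nm\coth(\lambda/2)$. This number is not real, because $\coth^2(\lambda/2)=1-4/w$ is not real for $n\ge2$. So $\partial_\omega\operatorname{Re}A\neq0$ there, and $\operatorname{Re}A$ takes negative values on the line $\beta=\beta_{\rm LQ}$. By continuity, $\beta_*<\beta_{\rm LQ}$.

For the asymptotics of $\beta_*$, we may take $\omega\in[0,\pi]$ and write $w=4\sin^2\frac{\omega-i\beta}2$. The argument of this sine has tangent of absolute value $\tanh\frac\beta2/\tan\frac\omega2\le\beta/\omega$. Hence $\operatorname{Re}w^n<0$ forces $\omega=O_n(\beta)$. In that range, as $\beta\to0$,

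$$
\operatorname{Re}w^n=\beta^{2n}\frac{\cos2n\alpha}{\sin^{2n}\alpha}+O_n(\beta^{2n+2}),\qquad \omega=\beta\cot\alpha,\quad0<\alpha\le\frac\pi2 .
$$

The fraction tends to $+\infty$ as $\alpha\to0$. Its critical points, which include $\pi/2$, are the zeros of $\cos((2n-1)\alpha)$. At these points it equals $\mp\sin^{1-2n}\alpha$, with the minus sign at the first one. Its minimum is therefore $-\sin^{1-2n}\frac\pi{4n-2}$. Solving $m+\min_\omega\operatorname{Re}w^n=0$ gives the stated form of $\beta_*$.

For $n=2$, write $S=\sinh\beta$. Then

$$
\operatorname{Re}w^2=4\big[(1+2S^2)\cos^2\omega-2\cosh\beta\cos\omega+1-S^2\big].
$$

The minimum is attained at $\cos\omega=\cosh\beta/(1+2S^2)\le1$ and equals $-8S^4/(1+2S^2)$. Setting it equal to $-m$ gives the formula. ∎

### A.7 Proof of Theorem 3

Put $\ell=m^{-1/(2n)}\ge1$ and $N=k+1$, so that $\tau=N/\ell$. The constants $C$ depend only on $n$. For the upper bound it suffices to treat scalar sequences, since $E$ is a sum over columns.

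**An interpolation inequality.** Let $L=n\lceil\ell\rceil$ and $e_r=|\Delta^ny_r|^2+m|y_r|^2$. We claim that for $1\le j\le n$,

$$
|\Delta^{n-j}y_s|^2\le C\ell^{2j-1}\sum_{s-L<r\le s}e_r.\tag{8}
$$

For $0\le t<L$, Newton's formula reads

$$
y_{s-t}=P(t)+(-1)^n\sum_{r=0}^{t-n}\binom{t-1-r}{n-1}\Delta^ny_{s-r},\qquad P(t)=\sum_{i<n}(-1)^i\binom ti\Delta^iy_s .
$$

By Cauchy–Schwarz, the squared remainder is at most $L^{2n-1}\sum e_r$, with the sum taken as in (8). Since $1/m=\ell^{2n}$, it follows that $\sum_{t<L}P(t)^2\le C\ell^{2n}\sum e_r$.

The Gram matrix of $1,x,\dots,x^{n-1}$ under the uniform measure on $\{0,\frac1L,\dots,\frac{L-1}L\}$ is positive definite for every $L\ge n$. It converges to the Hilbert matrix, so it is uniformly positive definite. Hence the polynomial $x\mapsto P(Lx)$ has coefficients whose squares are at most $C\ell^{2n-1}\sum e_r$. Up to sign, $\Delta^iy_s$ is the $i$th forward difference of this polynomial at $0$ with step $1/L$. That difference contributes a factor $CL^{-i}$, and taking $i=n-j$ proves (8).

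**Upper bound.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let

$$
g_s=G\,\Gamma(s/N),\qquad G=\varepsilon\min\{\tau,\tau^{n-1/2}\},\qquad 0<\varepsilon\le1 .
$$

For $y\in\mathcal S$, the discrete Leibniz rule gives $\Delta^n(e^{\pm g}y)_s=e^{\pm g_s}(\Delta^ny_s+R^\pm_s)$, where

$$
R^\pm_s=\sum_{j=1}^n\binom nj\,e^{\mp g_s}(\Delta^je^{\pm g})_s\,\Delta^{n-j}y_{s-j}.
$$

Since $G\le N$, the function $g$ changes by at most $C$ over $n$ steps. The chain rule therefore gives

$$
e^{\mp g_s}|(\Delta^je^{\pm g})_s|\le C\max\{G,G^j\}N^{-j}.
$$

This coefficient vanishes unless $-N<s<j$. When we apply (8) at the index $s-j$, only terms $e_r$ with $r<0$ occur, and these sum to at most $E(y)$. For each $j$, a given $e_r$ occurs for at most $\min\{L,N+n\}\le C\ell\min\{1,\tau\}$ values of $s$. Thus

$$
\sum_s|R^\pm_s|^2\le C\eta^2\min\{1,\tau\}\,E(y),\qquad \eta=\max_{1\le j\le n}\max\{G,G^j\}\,\tau^{-j}.
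$$

If $\tau\ge1$ then $\eta\le\varepsilon$, and if $\tau\le1$ then $\eta\le\varepsilon\tau^{-1/2}$. In both cases the sum is at most $C\varepsilon^2E(y)$. Choose $\varepsilon=a_n$ so that $C\varepsilon^2\le1/9$. Then

$$
E(e^gy,e^{-g}y)=E(y)+\sum_s\big[(R^+_s+R^-_s)\Delta^ny_s+R^+_sR^-_s\big]\ge\Big(1-\frac23-\frac19\Big)E(y)\ge0,
$$

and Lemma 2(a) gives the upper bound.

**Lower bound.** Take $\lambda$ with $\beta=\operatorname{Re}\lambda>0$ and $2-2\cosh\lambda=\ell^{-2}e^{i\pi/n}$. Then $A(\lambda)=0$, so (5) holds with $\xi=1$. Identity (7) gives

$$
\ell^{-1}\sin\frac\pi{2n}\le2\sinh\frac\beta2\le\ell^{-1},
$$

so $1/(C\ell)\le\beta\le1/\ell$. Also $|1-e^{-\lambda}|^2=e^{-\beta}\ell^{-2}$. The sequence $y$ from Appendix A.5 therefore satisfies $|\Delta^ny_s|^2\le me^{2\beta s}$ for $s<n$, and

$$
E(y)\le\frac{2me^{2n}}{1-e^{-2\beta}}\le C\ell^{1-2n}.
$$

Inequality (6) now gives

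$$
\mathrm{CR}_k-1\ge\tfrac12e^{-2n}e^{-2\tau}.\tag{9}
$$

For a second bound, let $x=\phi y$ for any cutoff $\phi$. This sequence vanishes for $s\le-N$, so

$$
1=x_0=\sum_{j=0}^{N-1}\binom{j+n-1}{n-1}\Delta^nx_{-j}.
$$

Each binomial coefficient is at most $N^{n-1}$, so Cauchy–Schwarz gives $E(x)\ge N^{1-2n}$. By Lemma 2(b),

$$
\mathrm{CR}_k\ge\tau^{1-2n}/C.\tag{10}
$$

Write $\mathrm{CR}_k=\coth^2G_*$, so that $\sinh^2G_*=1/(\mathrm{CR}_k-1)$. Choose $\tau_0\in(0,1]$, depending only on $n$, such that the right side of (10) is at least $2$ for $\tau\le\tau_0$. For such $\tau$, (10) gives $G_*\le\sinh G_*\le C\tau^{n-1/2}$. For $\tau\ge\tau_0$, (9) gives $G_*\le\tau+C$. In both cases $G_*\le b_n\min\{\tau,\tau^{n-1/2}\}$ for a suitable $b_n$. Both (9) and (10) use instances with $d=2$. ∎
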